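# The Hidden Sharpe Ratio of Informed Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether returns reveal what a better-informed arbitrageur could earn. In the model of Da, Nagel, and Xiu, with $N$ assets and $T=N^d$ periods, $1/2<d<1$, consider an arbitrageur whose information about alphas is $k$ times as precise as the econometrician's. Her optimal Sharpe ratio can be estimated when $k$ is below a sharp threshold, close to $\frac{\pi^2}{2(\log 2)^2}\frac{d}{1-d}$. It can be estimated again when $k$ is much larger than $N/T$. Between the threshold and the order $N/T$, no test can tell a vanishing Sharpe ratio from an exploding one. The absence of near-arbitrage is thus testable for perfectly informed arbitrageurs but not for a wide range of imperfectly informed ones.

**Keywords:** Testing APT, Value of Information, Rare and Weak Signals, Empirical Bayes, Deconvolution

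## 1 Introduction

Tests of economic models must take a stand on what agents know. Two assumptions are convenient: agents know the true parameters, or they know exactly what the econometrician knows. Professional investors fit neither description, since they buy data that researchers never see and still cannot measure expected returns without error. Can an outside observer determine what such investors are able to earn? And can she test a theory that limits those earnings?

The Arbitrage Pricing Theory (APT) of Ross (1976) is such a theory. Da, Nagel, and Xiu (2024), henceforth DNX, show that its content depends on the arbitrageur's information. They distinguish the *feasible* Sharpe ratio, earned by learning alphas from past returns, from the *infeasible* one, earned by knowing them. Both can be measured, and for individual US stocks DNX put the first below one and the second near five. But competition disciplines the Sharpe ratio of the best-informed arbitrageur, which lies somewhere between these numbers.

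We give this arbitrageur information that is $k$ times as precise as a history of $T$ returns, and denote her optimal Sharpe ratio by $S_k$. The two ratios of DNX are $S_1$ and $S_\infty$. Because $S_k$ increases in $k$ and both endpoints are estimable, one might expect the whole curve to be estimable.

We show that there are instead three regimes. Up to a finite horizon $k^*$, one fitted prior estimates the curve consistently. Beyond $k^*$, there are two economies whose returns cannot be told apart, although $S_k\to0$ in one and $S_k\to\infty$ in the other. This lasts until $k$ reaches the order $N/T$, after which $S_k$ is estimable again. Both indistinguishable economies have a small feasible and a large infeasible Sharpe ratio, the pattern that DNX document.

We characterize $k^*$ exactly. It is at least three throughout the range of sample sizes in the uniform optimality theorem of DNX, and it differs from $10.27\log T/\log(N/T)$ by a bounded amount, where $10.27$ stands for $\pi^2/(2(\log2)^2)$.

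Our results add to the debate on the testability of the APT (Shanken, 1982, 1992). Hansen and Richard (1987) show that investors' conditioning information complicates tests of pricing models. In our setting the quality of that information is known, and $S_k$ is identified by the distribution of returns. The obstacle is entirely statistical.

The closest statistical work extrapolates to larger samples. Faridani (2024) estimates, by deconvolution, the average power that a set of experiments would have had with more data. Orlitsky et al. (2016) find the extrapolation horizon for unseen species. Polyanskiy and Wu (2019), following Donoho and Liu (1991), treat such linear functionals by convex duality and complex analysis, and we borrow this approach. A recent preprint (arXiv:2612.50236) uses harmonic majorants to extrapolate learning curves. Our target is nonlinear in the prior and must be estimated in relative terms when its value per asset is as small as $T/N$. The usual deconvolution error, roughly $N^{-1/(2k)}$ per asset, would reach only $k<1/(2(1-d))$, about a twentieth of the true horizon when $d$ is near one.

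We also draw on the detection boundary of Ingster (1997) and Donoho and Jin (2004), which describes the mispricing that an arbitrageur must leave in place. Since our null hypothesis allows this mispricing, our problem is one of tolerant testing (Kania et al., 2025). The contrast between smooth and nonsmooth functionals, and the moment matching that we use for large $k$, are due to Lepski et al. (1999) and Cai and Low (2011). Sharp bounds on empirical Bayes regret (Polyanskiy and Wu, 2021; Chen and Wu, 2026) concern the Bayes rule at the observed noise level, which is the case $k=1$.

Section 2 presents the model and the results, and Section 3 concludes. Appendix A contains the proofs and Appendix B the supporting lemmas.

## 2 Main Theoretical Results

### 2.1 Factor Model Setup

Excess returns on $N$ assets follow
$$r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad u_{i,t}=\sigma_i\varepsilon_{i,t},\qquad t=1,\dots,T.$$
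The econometrician observes the returns and the $N\times K$ matrix of exposures $\beta$. We measure alphas by their population $t$-statistics, $\theta_i=\sqrt T\alpha_i/\sigma_i$.

**Assumption 1.**

*(a) The $\varepsilon_{i,t}$ are i.i.d. standard normal, and the $\sigma_i$ are i.i.d. in a fixed compact subset of $(0,\infty)$. The arrays $\theta,\sigma,\varepsilon,\beta,v$ are mutually independent. $K$ is fixed, $\|\beta\|_{\mathrm{MAX}}=O_{\mathrm P}(1)$, and $\|(\beta^\intercal\beta)^{-1}\|=O_{\mathrm P}(1/N)$.*

*(b) The $\theta_i$ are i.i.d. from an unknown symmetric prior $G$ on $[-A,A]$, where $A$ is a given sequence with $\log N\le A=N^{o(1)}$.*

*(c) $\log T/\log N\to d\in(1/2,1)$.*

An *economy* is a sequence of such models indexed by $N$. The prior may vary arbitrarily with $N$. This is the setting of Theorem 3 of DNX, with one substantive addition, the bound $A$. The bound still admits signals far above $\sqrt{2\log N}$, the size at which they can be detected one at a time.

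### 2.2 Better-Informed Arbitrageurs

Past returns convey the signals $z_i=\theta_i+\sqrt T\bar\varepsilon_i\sim\mathcal N(\theta_i,1)$. An arbitrageur of *type* $k\ge1$ also observes independent Gaussian signals of each $\theta_i$ with precision $k-1$. She therefore knows as much as she would from $kT$ periods of returns.

Let $\xi$ denote an independent standard normal variable. For $X\sim\Pi$, put $\Gamma(\Pi)=\mathrm E[\mathrm E(X\mid X+\xi)^2]$, and let $G^{(k)}$ be the law of $\sqrt k\,\theta_i$. Define
$$S_k^2=\frac{N}{kT}\,\Gamma(G^{(k)}),\qquad S_\infty^2=\frac NT\,\mathrm E\theta_i^2 .$$
By Theorem 1 and Corollary 1 of DNX, with $kT$ in place of $T$, $S_k$ is the best Sharpe ratio of a factor-neutral portfolio for type $k$, up to negligible errors. It is nondecreasing in $k$. The posterior mean has no larger mean-squared error than the raw signal, so
$$0\le S_\infty^2-S_k^2\le N/(kT).\tag{1}$$

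If arbitrageurs are of type $k$, the APT asserts that $S_k$ is bounded. Neither endpoint of the curve settles whether it is.

**Example 1.** *Fix $k>1$ and let $n=N/T$. If every $\theta_i$ equals $\pm n^{-1/3}$, then $S_\infty\to\infty$ but $S_k\to0$. Suppose instead that $\theta_i=\pm\sqrt{2k^{-1}\log n}$ with probability $n^{-r}$ and is zero otherwise, where $r<1$ is close enough to one. Then $S_1\to0$ but $S_k\to\infty$.*

The first claim follows from $|\mathrm E(X\mid X+\xi)|\le X^2|X+\xi|$ for a symmetric two-point prior. The second follows from Lemma B2.

### 2.3 Estimable and Hidden Sharpe Ratios

**Definition 1.** *$S_k$ is **estimable** if some function $\widehat S$ of the returns and $\beta$ satisfies $|\widehat S-S_k|/(1+S_k)\to0$ in probability in every economy. It is **hidden** if there are two economies, with $S_k\to0$ in the first and $S_k\to\infty$ in the second, such that the total variation distance between the laws of their data tends to zero.*

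The loss is the one DNX use for the infeasible Sharpe ratio. When $S_k$ is hidden, any test of the APT has asymptotic power no greater than its size against some near-arbitrage.

**Theorem 1.** *Suppose Assumption 1 holds. Let $k^*=k^*(d)$ be the horizon in Definition 2 below, and let $k=k_N\ge1$ be any sequence.*

*(a) If $\limsup k<k^*$, then $S_k$ is estimable.*

*(b) If $\liminf k>k^*$ and $kT/N\to0$, then $S_k$ is hidden. This remains true if volatilities, factors, and risk premia are observed.*

*(c) If $kT/N\to\infty$, then $S_k$ is estimable. If $kT/N$ is bounded away from zero, then $S_k$ can be estimated with error $O_{\mathrm P}(1)$, so it is not hidden.*

A perfectly informed arbitrageur collects every alpha, so only the second moment of the prior matters to her. A partly informed one cares how that second moment is divided between alphas she can find and alphas she cannot. When her advantage is large, the dividing line lies deep inside the econometrician's noise. The resulting ambiguity is substantial.

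**Corollary 1.** *In any pair of economies that hides $S_k$, both have $S_1\to0$ and $S_\infty\to\infty$, and the second has $S_k=o((N/kT)^{1/4})$. If $k\to\infty$ and $kT/N\to0$, then for every $\epsilon>0$ the pair can be chosen so that the second has $S_k\ge(N/kT)^{1/4-\epsilon}$ for large $N$.*

### 2.4 The Extrapolation Horizon

Define
$$B(x)=\begin{cases}\tfrac12+x^2,&|x|\le\tfrac12,\\ 1-(1-|x|)_+^2,&|x|>\tfrac12,\end{cases}\qquad B_k(x)=B(\sqrt k\,x).$$
The function $B$ is the Ingster–Donoho–Jin boundary, with rareness written as a function of signal strength. Here it acts as a pricing bound. By Lemma B2, if $k$ is fixed and $S_k$ is bounded, then with $n=N/T$,
$$\mathrm E\Big[(\theta_i^2\wedge1)\,n^{B_k(\theta_i/\sqrt{2\log n})}\Big]\le n^{o(1)}.\tag{2}$$

To check (2), the econometrician needs a statistic whose mean, as a function of $\theta$, has the size of the weight in (2). That mean is an entire function of $\theta$. The variance of the statistic limits its growth off the real line, and the logarithm of its modulus is subharmonic. This motivates the following definition.

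**Definition 2.** *A number $k\ge1$ is **admissible** if there is a subharmonic function $U$ on $\mathbb C$ with $U=B_k$ on $\mathbb R$ and*
$$U(x+iy)\le Q(x+iy):=\frac{d}{2(1-d)}+B(x)+y^2 .$$
*The horizon $k^*(d)$ is the supremum of the admissible numbers.*

**Theorem 2.** *Let $c_0=\pi^2/(2(\log2)^2)\approx10.27$ and $\bar k=c_0\,d/(1-d)$. For every $d\in(1/2,1)$,*
$$\max\{3,\ \bar k-c_0\}\le k^*(d)\le\bar k+\frac{1-d}{d\log2}.$$
*Moreover, $k^*(d)-\bar k\to0$ as $d\to1$.*

The value of doubling the data is therefore always estimable. When $d$ is just above $1/2$, the value of twelve times the data is hidden. A 60-month window with about 3,000 stocks, as in DNX, has $\log T/\log N\approx0.51$. Since our approximations are on a logarithmic scale, this calibration is only indicative.

### 2.5 Constructing the Estimator

Let $\phi_\tau$ be the $\mathcal N(0,\tau)$ density, $\phi=\phi_1$, and $\mathbb M_\beta=\mathbb I-\beta(\beta^\intercal\beta)^{-1}\beta^\intercal$.

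**Algorithm 1 (Sharpe Ratio Curve via Minimum Distance).**

*Inputs: $r_1,\dots,r_T$, $\beta$, and $A$.*

*S1. Let $\widehat\alpha_i$ and $\widehat\sigma_i^2$ be the sample mean and variance (with divisor $T$) of $(\mathbb M_\beta r_t)_i$. Set $\widehat z_i=\sqrt T\widehat\alpha_i/\widehat\sigma_i$.*

*S2. With $h=1/\log N$, form $\widehat p(z)=N^{-1}\sum_i\phi_h(z-\widehat z_i)$.*

*S3. Among symmetric priors on $[-A,A]$, let $\widehat G$ minimize $\int_{-2A}^{2A}\big(\sqrt{\widehat p}-\sqrt{G*\phi_{1+h}}\big)^2$.*

*Outputs: $\widehat S_k=S_k(\widehat G)$ and $\widehat S_\infty=\big(T^{-1}\sum_i(\widehat z_i^2-1)\big)_+^{1/2}$.*

Step S3 is a minimum Hellinger distance fit (Beran, 1977). It is a convex problem and involves neither $k$ nor $d$. The estimator $\widehat S_k$ delivers part (a) of Theorem 1. The estimator $\widehat S_\infty$, which is due to DNX, delivers part (c).

## 3 Conclusion

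The feasible and infeasible Sharpe ratios are the ends of a curve, and returns reveal that curve only near its ends. A low feasible Sharpe ratio supports the APT if arbitrageurs know what the econometrician knows. If they know moderately more, the theory can still be tested. If their advantage exceeds $k^*$ but is of smaller order than $N/T$, the same returns can come from an economy that satisfies the APT and from one that violates it.

The analysis is asymptotic, and we have not examined finite-sample performance. It leaves open the boundary case $k\to k^*$ and the removal of the bound $A$ from the positive results.

## References

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics* 5, 445–463.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

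Chen, J. and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Da, R., S. Nagel, and D. Xiu (2024). The statistical limit of arbitrage. NBER Working Paper 33070. Result numbers refer to the revised manuscript.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32, 962–994.

Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Faridani, S. (2024). Testing for underpowered literatures. arXiv:2406.13122.

Hansen, L. P. and S. F. Richard (1987). The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models. *Econometrica* 55, 587–613.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables* (3rd ed.). North-Holland.

*How much is left to learn? Predicting model accuracy beyond the learning curve.* arXiv:2612.50236.

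Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

Kania, L., T. Manole, L. Wasserman, and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Orlitsky, A., A. T. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS* 113, 13283–13288.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

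Ross, S. A. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory* 13, 341–360.

Shanken, J. (1982). The arbitrage pricing theory: Is it testable? *Journal of Finance* 37, 1129–1140.

Shanken, J. (1992). The current state of the arbitrage pricing theory. *Journal of Finance* 47, 1569–1574.

## Appendix A Mathematical Proofs

Put $\lambda=1/(1-d)>2$, so that $Q=(\lambda-1)/2+B(x)+y^2$. We write $\zeta=x+iy$ and $\mathrm H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Constants $C$ do not depend on $N$. Given $D\ge2$, define
$$\ell=\sqrt{2D},\qquad w(x)=e^{DB(x/\ell)},\qquad W(z)=e^{(z^2/2)\wedge D}.$$
For a compactly supported prior $\Pi$ with posterior mean $\psi(t)=\mathrm E(X\mid X+\xi=t)$, define the entire function
$$R_\Pi(\zeta)=\int\big(2\zeta\psi(t)-\psi(t)^2\big)\phi(t-\zeta)\,dt.$$
The posterior mean maximizes $\mathrm E[2Xf(X+\xi)-f(X+\xi)^2]$ over $f$. Hence, for any other such prior $\Pi'$,
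$$\int R_\Pi\,d\Pi=\Gamma(\Pi),\qquad\int R_\Pi\,d\Pi'\le\Gamma(\Pi').\tag{A.1}$$

### A.1 Proof of Theorem 1(a) and (c)

Part (c) follows from (1) and Lemma B4. We prove (a) in four steps.

*Step 1. Reduction.* Let $\tau=1+h$ and $p_G=G*\phi_\tau$. By Lemma B4, it suffices to consider deterministic sequences $G,G'$ of symmetric priors on $[-A,A]$ with
$$\mathrm H:=\mathrm H(p_G,p_{G'})\le N^{-1/2+o(1)},\qquad S_k(G')\le S_k(G),$$
and to show that $S_k(G)-S_k(G')=o(1+S_k(G'))$.

We may pass to subsequences, so assume $k\to\kappa<k^*$. If $S_k(G)\to0$ there is nothing to prove, so assume $S_k(G)$ is bounded away from zero. Put $D=-\log\Gamma(G^{(k)})$. Since $T/N\lesssim e^{-D}\le kA^2$, we may assume $D/\log N\to\delta\in[0,1-d]$. Let $R=R_{G^{(k)}}$. By (A.1), it is enough to show
$$e^D\int R(\sqrt k\,\theta)\,d(G-G')(\theta)\to0.\tag{A.2}$$

*Step 2. The case $\delta=0$.* Let $\Delta=G^{(k)}-G'^{(k)}$ and $q=\Delta*\phi$. Since $\|p_G-p_{G'}\|_1\le2\mathrm H$, the Fourier transform of $\Delta$ at $\omega$ has modulus at most
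$$2\min\{1,\mathrm He^{k\tau\omega^2/2}\}\le2\mathrm H^{1/(2k\tau)}e^{\omega^2/4}.$$
Inversion gives $|q|+|q'|\le C\mathrm H^{1/(2k\tau)}$. The integral in (A.2) equals $\int[2\psi\,(tq+q')-\psi^2q]\,dt$, where $|\psi|\le\sqrt kA$. The region $|t|>2\sqrt kA$ contributes $O(e^{-A^2/4})$. The integral is therefore bounded by a fixed negative power of $N$, while $e^D=N^{o(1)}$.

*Step 3. Approximation when $\delta>0$.* Now $A=e^{o(D)}$ and $\mathrm H\le e^{-\lambda D/2+o(D)}$, and $B_k\to B_\kappa$ uniformly. Put $\mathcal R(\zeta)=e^DR(\sqrt k\,\ell\zeta)$. Lemma B2 gives
$$\int(\theta^2\wedge1)e^{DB_\kappa(\theta/\ell)}d(G+G')\le e^{o(D)},\qquad|\mathcal R(\zeta)|\le(1+|\zeta|)e^{D(B_\kappa(x)+ky^2)+o(D)}.\tag{A.3}$$
Take $U,\epsilon,\eta$ from Lemma B3(a), shrinking $\eta$ so that $k\eta\le\epsilon/2$. Then $B_\kappa(x)+ky^2\le U-\epsilon|y|/2$ for $|y|\le\eta$. Let $\chi(y)$ be a smooth cutoff equal to one for $|y|\le\eta/2$ and zero for $|y|\ge\eta$. Put $c=\epsilon\eta/4$.

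We use Theorem 4.4.2 of Hörmander (1990): if $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial\mathcal E=g$ has a solution with $\int|\mathcal E|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}$. With $g=\mathcal R\,\bar\partial\chi$ and $\varphi=2DU+2\log(1+|\zeta|^2)$, this yields
$$\int|\mathcal E|^2e^{-2DU}(1+|\zeta|^2)^{-4}\le e^{-2cD+o(D)}.$$
The function $F=\chi\mathcal R-\mathcal E$ is entire, and the same integral with $F$ in place of $\mathcal E$ is at most $e^{o(D)}$. Also, $\mathcal E$ is holomorphic for $|y|<\eta/2$. The sub-mean inequality on discs of radius $1/D$, together with the upper bounds on $U$ in Lemma B3(a), gives for large $N$
$$|\mathcal E(\zeta)|\le(1+|\zeta|)^4e^{D(B_\kappa(x)+C|y|-c)+o(D)},\qquad|y|\le\eta/4,\tag{A.4}$$
$$|F(\zeta)|\le(1+|\zeta|)^4e^{D(Q(\zeta)-\epsilon(1+y^2)/2)},\qquad\zeta\in\mathbb C.\tag{A.5}$$

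*Step 4. Conclusion when $\delta>0$.* On the real line $\mathcal R=\mathcal E+F$. Since $G-G'$ is symmetric with total mass zero, we may replace $\mathcal E(\theta/\ell)$ in (A.2) by
$$\tfrac12\big[\mathcal E(\theta/\ell)+\mathcal E(-\theta/\ell)\big]-\mathcal E(0).$$
By (A.4), and Cauchy's estimate on the disc $|\theta|\le2$, this has modulus at most $(\theta^2\wedge1)e^{D(B_\kappa(\theta/\ell)-c)+o(D)}$ on $[-A,A]$. By (A.3), its integral tends to zero.

Next set $f(z)=\mathrm E\,F((z+i\sqrt\tau\xi)/\ell)$, which converges by (A.5) because $\tau\to1$. By the mean value property, $f*\phi_\tau(\theta)=F(\theta/\ell)$. Shifting the contour gives, for any real $a$,
$$f(z)=(2\pi\tau)^{-1/2}\int F\big((a+iv)/\ell\big)\,e^{(a+iv-z)^2/(2\tau)}\,dv.$$
Take $a=z/2$ if $|z|\le\ell$ and $a=z$ otherwise. Then (A.5) yields
$$|f(z)|^2\le C(1+|z|)^8e^{(\lambda-\epsilon)D}W(z).$$
By Lemma B1(c), $W*\phi_\tau(\theta)$ is at most $e^{o(D)}$ for $|\theta|\le1$ and at most $e^{o(D)}w(\theta)$ everywhere. Since $B\le B_\kappa$, (A.3) gives $\int W(p_G+p_{G'})\le e^{o(D)}$. The region $|z|>2A$ is negligible, so $\int|f|^2(p_G+p_{G'})\le e^{(\lambda-\epsilon)D+o(D)}$. By Cauchy–Schwarz,
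$$\Big|\int F(\theta/\ell)\,d(G-G')\Big|=\Big|\int f\,(p_G-p_{G'})\Big|\le\mathrm H\,e^{(\lambda-\epsilon)D/2+o(D)}\to0.$$
This proves (A.2). ∎

### A.2 Proof of Theorem 1(b) and Corollary 1

Give both economies $\sigma_i=1$, the same $\gamma$, and the same laws of $\beta$ and $v$. The conditional law of the data given $z_1,\dots,z_N$ then does not depend on the prior. It suffices to find symmetric priors $G_0,G_1$ with
$$S_k(G_0)\to0,\qquad S_k(G_1)\to\infty,\qquad N\mathrm H(p_0,p_1)^2\to0,\qquad p_j=G_j*\phi.$$
Equivalently, the infimum of $S_k(G_0)+1/S_k(G_1)+N\mathrm H^2$ over pairs must vanish. This can be checked along subsequences, so assume $k\to\kappa\in(k^*,\infty]$.

*Step 1. Mimicking a spike when $\kappa<\infty$.* Let $D=\log(N/T)$, so that $N=e^{\lambda D+o(D)}$. Take $\mu,L,c$ from Lemma B3(b), and put
$$b(\theta)=DB_\kappa(\theta/\ell),\quad I=[-L\ell,L\ell],\quad\theta_0=\mu\ell,\quad\rho=e^{cD-b(\theta_0)},\quad s=e^{-(\lambda/2+c)D}.$$
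We claim that for large $N$ there is a signed measure $\nu$ on $I$ with
$$\int e^b\,d|\nu|\le e^{-cD},\qquad\|(\rho\delta_{\theta_0}-\nu)*\phi\|_{L^2(W)}\le2s.\tag{A.6}$$

Suppose not. Separating a point from a convex set in $L^2(W)$ gives $f$ with $\int f^2/W=1$ such that the entire function $F=f*\phi$ satisfies
$$\rho F(\theta_0)\ge e^{-cD}\sup_I|F|e^{-b}+s.$$
By Cauchy–Schwarz and Lemma B1(b), $|F(\ell\zeta)|\le C\sqrt\ell\,e^{D(B(x)-1/2+y^2)}$. Consider the subharmonic function
$$U(\zeta)=\frac1D\log\left|\frac{e^{cD}F(\ell\zeta)}{\rho F(\theta_0)}\right|.$$
It satisfies $U(\mu)=B_\kappa(\mu)$, $U\le B_\kappa+2c$ on $[-L,L]$, and $U\le Q+2c+o(1)$ on $\mathbb C$. This contradicts Lemma B3(b).

*Step 2. The priors when $\kappa<\infty$.* Let $M$ be the measure with density $e^{-(1+c)D}$ on $J=[-(L+\lambda)\ell,(L+\lambda)\ell]\subset[-A,A]$. Let $G_0$ and $G_1$ be the symmetrizations of
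$$a_0\delta_0+M+\nu^+\qquad\text{and}\qquad a_1\delta_0+M+\nu^-+\rho\delta_{\theta_0},$$
where $a_0,a_1\to1$ make the total masses one. We have $\int e^b\,d(M+\nu^+)\le e^{-cD+o(D)}$ and $\rho e^{b(\theta_0)}=e^{cD}$. Lemma B2(c) gives $S_k(G_0)\to0$, and Lemma B2(a) gives $S_k(G_1)\to\infty$.

The total mass of $\rho\delta_{\theta_0}-\nu$ is $a_0-a_1$. By (A.6), $W\ge1$, and the Gaussian tail outside $J$,
$$|a_0-a_1|\le2s|J|^{1/2}+e^{-\lambda^2D}.$$
On $J$ we have $p_0\ge\phi/2+e^{-(1+c)D}/3$, so $1/p_0\le Ce^{cD}W$ and $\phi^2/p_0\le2\phi$. Therefore
$$\mathrm H^2\le\int_J\frac{(p_1-p_0)^2}{p_0}+\int_{J^c}|p_1-p_0|\le C\big(e^{cD}s^2+(a_0-a_1)^2+e^{-\lambda^2D}\big)=o(1/N).$$

*Step 3. The case $\kappa=\infty$.* Let $D=\log(N/kT)\to\infty$ and fix $\epsilon\in(0,1/8)$. Put $c=\epsilon/\log(2/\sqrt\epsilon)$, $m=\lfloor cD\rfloor$, and $I=[-\sqrt\epsilon\,\ell,\sqrt\epsilon\,\ell]$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $m$ has
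$$|P(\ell)|\le(2/\sqrt\epsilon)^m\sup_I|P|.$$
By Hahn–Banach, some signed measure $\nu$ on $I$ with total variation at most $e^{\epsilon D}$ has the same moments as $\delta_\ell$ of orders $0,\dots,m$.

Put $\rho=e^{-(1/2+3\epsilon)D}$. Let $G_0^{(k)}$ and $G_1^{(k)}$ be the symmetrizations of
$$a\delta_0+\rho\nu^+\qquad\text{and}\qquad a\delta_0+\rho\nu^-+\rho\delta_\ell,$$
where $a\to1$ makes both total masses one. Then $\rho\int w\,d\nu^+\le e^{-\epsilon D}$ and $\rho w(\ell)=e^{(1/2-3\epsilon)D}$. Lemma B2, with support bound $\ell$, gives $S_k(G_0)\to0$ and $S_k(G_1)^2\ge(N/kT)^{1/2-4\epsilon}$ for large $N$.

Since $p_0\ge\phi/2$ and $|\theta|\le\ell/\sqrt k$ under both priors, the Hermite expansion gives
$$\mathrm H^2\le2\sum_{j>m}\frac{\big(\int\theta^j\,d(G_1-G_0)\big)^2}{j!}\le8\sum_{j>m}\Big(\frac{2eD}{kj}\Big)^j\le16\Big(\frac{2e}{ck}\Big)^{cD}.$$
Both $D$ and $\log k$ diverge, and their sum is of order $\log N$. Hence $D\log k/\log N\to\infty$ and $N\mathrm H^2\to0$. This proves part (b) and the last claim of Corollary 1.

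*Step 4. The rest of Corollary 1.* Take any pair that hides $S_k$. In the first economy $S_1\le S_k\to0$. Since $S_1$ is estimable and the economies are indistinguishable, $S_1\to0$ in the second as well. By Lemma B4, the two values of $S_\infty^2$ differ by $o(1)$, so both diverge. Finally, Lemma B2(a) gives
$$S_k(G_1)^2\le S_\infty(G_0)^2+o(1)\le S_k(G_0)^2+\sqrt{N/kT}\,S_k(G_0)+o(1).\qquad∎$$

### A.3 Proof of Theorem 2

*Step 1. The constant.* Let $P_k$ be the Poisson extension of $B_k$, taken even in $y$. Because $B_k-1$ has compact support and a Lipschitz derivative,
$$\partial_yP_k(x+iy)=-\frac1{2\pi}\int B_k''(s)\log\big((x-s)^2+y^2\big)\,ds,\qquad y>0.\tag{A.7}$$
This derivative is bounded and uniformly continuous up to the axis. Write $\mathcal D(x)=-\partial_yP_1(x+i0)$. Since $B''$ equals $2$ on $|s|<1/2$ and $-2$ on $1/2<|s|<1$,
$$\mathcal D'(x)=\frac2\pi\log\frac{(x+\frac12)^2|x-1|}{(x-\frac12)^2|x+1|},\qquad\mathcal D(x)=x\mathcal D'(x)+\frac2\pi\log\left|\frac{x^2-\frac14}{x^2-1}\right|.$$
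The function $\mathcal D$ is even, and on $x>0$ its derivative is positive before $\sqrt3/2$ and negative after. Its maximum is therefore $\Lambda=(2/\pi)\log2$. By scaling,
$$\max_x\big(-\partial_yP_k(x+i0)\big)=\Lambda\sqrt k.\tag{A.8}$$

Put $y_0^2=d/(2(1-d))$. Then $c_0=2/\Lambda^2$ and $\bar k=4y_0^2/\Lambda^2$. The function $1-B_k$ has integral $1/(2\sqrt k)$ and, once normalized, variance $1/(8k)$. Jensen's inequality and the maximum of the Poisson kernel give
$$\frac{|y|}{2\pi\sqrt k\,(|\zeta|^2+1/(8k))}\le1-P_k(\zeta)\le\frac1{2\pi\sqrt k\,|y|}.\tag{A.9}$$

*Step 2. Upper bound.* Suppose $k$ is admissible, with function $U$. Then $U-P_k$ vanishes on $\mathbb R$, and by (A.9) it is at most $ay_0$ on $|y|=y_0$, where $a=2y_0+1/(2\pi\sqrt k\,y_0^2)$. The maximum principle on the two strips gives $U\le P_k+a|y|$ for $|y|\le y_0$. The sub-mean inequality for $U$ at the maximizer in (A.8) then forces $a\ge\Lambda\sqrt k$. Thus
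$$k\le\sqrt{k\bar k}+\frac1{2\pi\Lambda y_0^2}\le\frac{k+\bar k}2+\frac{1-d}{2d\log2},$$
which is the stated bound.

*Step 3. Lower bounds.* Let $a=\Lambda\sqrt k$ and $U=P_k+a|y|$. This function is harmonic off the axis, and by (A.8) its $y$-derivative has a nonnegative jump across the axis. It is therefore subharmonic. We have $U\le1+a^2/4+y^2$ and $Q\ge y_0^2+1/2+y^2$, so $U\le Q$ whenever $k\le\bar k-c_0$.

Now take $k=3$, so that $a<0.77$, and recall that $y_0^2>1/2$. If $|x|\ge1/2$, then $Q\ge5/4+y^2\ge U$. If $|x|\le1/2$, then $Q\ge1+r^2$ with $r=|\zeta|$. By (A.9), it suffices that
$$(a-r)(r^2+1/24)\le1/(2\pi\sqrt3)=0.0918\ldots$$
For $r\le1/4$ the left side is below $0.081$. For $r\ge1/4$ it is at most $4a^3/27+(a-1/4)/24<0.09$. Hence $3$ is admissible.

*Step 4. The limit $d\to1$.* For large $y_0$, put $\varsigma=1/(2\log(2y_0-1))$ and
$$U=P_k+2y_0y-\varsigma\log\left|\frac{\zeta+iy_0}{\zeta-iy_0}\right|\qquad(y\ge0),$$
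extended evenly in $y$. It is subharmonic off the axis and equals $B_k$ on it. For $y\ge0$,
$$Q-U\ge B(x)-1+(y-y_0)^2+\varsigma\log\left|\frac{\zeta+iy_0}{\zeta-iy_0}\right|.$$
If $|\zeta-iy_0|\ge1$, the right side is nonnegative because $B(x)\ge x^2\wedge1$. Otherwise it is nonnegative because the last term is at least $1/2$.

On the axis the logarithm has $y$-derivative at most $2/y_0$. So $U$ is subharmonic on $\mathbb C$ when $\Lambda\sqrt k=2y_0-2\varsigma/y_0$. This gives $k^*\ge\bar k-8\varsigma/\Lambda^2$, and $\varsigma\to0$ as $d\to1$. ∎

## Appendix B Lemmas Supporting Appendix A

**Lemma B1.** *For $D\ge2$, real $x$, and $1\le\tau\le2$:*

*(a) $\log w(x)=\max_{0\le t\le\ell}\{D/2+t^2/4-(t-|x|)_+^2/2\}$, attained at $t=2|x|\wedge\ell$.*

*(b) $\int W(t)\phi(t-x)^2dt\le C\ell e^{-D}w(x)^2$.*

*(c) $W*\phi_\tau(x)\le C\ell e^{\tau D-(\ell-|x|)_+^2/2}\le C\ell e^{(\tau-1)D}w(x)$.*

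*Proof.* Part (a) follows by differentiating in $t$. By (a), the integrand in (b) is at most $e^{-D}w(x)^2$, and this quantity is at least one. The region $|t-x|>\ell$ contributes at most one, so (b) follows.

The first bound in (c) is trivial for $|x|\ge\ell$. For $0\le x\le\ell$, the exponent $t^2/2-(t-x)^2/(2\tau)$ is largest on $[-\ell,\ell]$ at $t=\ell$, where it equals $D-(\ell-x)^2/(2\tau)\le\tau D-(\ell-x)^2/2$. The Gaussian tail bound gives the same exponent for $|t|>\ell$. The second bound in (c) is (a) with $t=\ell$. ∎

**Lemma B2.** *Let $\Pi$ be symmetric on $[-A_0,A_0]$ with $A_0\ge1$. Let $D\ge2$, $\Gamma=\Gamma(\Pi)$, $g=e^D\Gamma$, and $v=\int x^2d\Pi$.*

*(a) $v\le\Gamma+\sqrt\Gamma$ and $\int(x^2\wedge1)\,w\,d\Pi\le Ce^{2\ell}(1+g)$.*

*(b) If $v\le2$, then $|R_\Pi(\zeta)|\le CA_0^2\ell\,(1+|\zeta|)(1+\sqrt g)\,e^{-D}w(x)e^{y^2/2}$.*

*(c) Suppose that along a sequence $\Pi=a\delta_0+\pi$ with $a\ge0$, $\pi\ge0$, and $A_0^3\ell\int w\,d\pi\to0$. Then $g\to0$.*

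*Proof.* Let $X\sim\Pi$ and $Y=X+\xi$.

(a) Every $f$ satisfies $(\mathrm EXf(Y))^2\le\Gamma\,\mathrm Ef(Y)^2$. Taking $f(Y)=Y$ gives $v^2\le\Gamma(1+v)$, and hence the first claim. Since $w\le2e^{D/2}$ on $[-1,1]$, that interval contributes at most $4(1+g)$ to the integral.

Now take $f(Y)=\mathrm{sgn}(Y)1_{\{|Y|>t\}}$ and define
$$h_t^\pm(x)=\int_0^{|x|}[\phi(t-s)\pm\phi(t+s)]\,ds,\qquad\Delta_t=\mathrm Eh_t^-(X).$$
Then $\mathrm EXf(Y)=\mathrm E|X|h_t^+(X)$ and $\mathrm Ef(Y)^2\le e^{-t^2/2}+\Delta_t$. The ratio of the two integrands is $\tanh(ts)\le t|x|$, so $h_t^-\le t|x|h_t^+$. It follows that $\Delta_t^2\le t^2\Gamma(e^{-t^2/2}+\Delta_t)$, and hence
$$e^{D/2+t^2/4}\Delta_t\le\ell^2g+\ell\sqrt g\qquad(0\le t\le\ell).$$

For $|x|\ge1$, choose the integer $t=\lfloor2|x|\wedge\ell\rfloor\ge2$. Integrating over the interval of length $1/2$ that ends at $|x|\wedge t$ gives $h_t^-(x)\ge C^{-1}e^{-(t-|x|)_+^2/2-\ell/2}$. By Lemma B1(a),
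$$w(x)\le Ce^\ell e^{D/2+t^2/4}h_t^-(x).$$
Summing over the integers $t\in[2,\ell]$ and integrating against $\Pi$ proves the second claim.

(b) By symmetry and Jensen's inequality, the density of $Y$ is at least $e^{-v/2}\phi$. Hence $\int_{|t|\le\ell}\psi^2/W\le C\Gamma$. By Cauchy–Schwarz and Lemma B1(b),
$$\int_{|t|\le\ell}|\psi(t)|\phi(t-x)\,dt\le C\sqrt{\ell g}\,e^{-D}w(x).$$
The region $|t|>\ell$ contributes at most $A_0e^{-(\ell-|x|)_+^2/2}\le A_0e^{-D}w(x)$. The claim follows from $|2\zeta\psi-\psi^2|\le(2|\zeta|+A_0)|\psi|$ and $|\phi(t-\zeta)|=\phi(t-x)e^{y^2/2}$.

(c) Here $v\to0$. Since $R_\Pi(0)\le0$, (A.1) and (b) give $g\le e^D\int R_\Pi\,d\pi\le o(1)(1+\sqrt g)$. ∎

**Lemma B3.**

*(a) If $1\le\kappa<k^*$, there are a subharmonic $U$ and constants $\epsilon,\eta,C>0$ such that $U\le Q-\epsilon(1+y^2)$ on $\mathbb C$ and*
$$\epsilon|y|\le U(\zeta)-B_\kappa(x)\le C|y|\qquad\text{for }|y|\le\eta.$$

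*(b) If $\kappa>k^*$, there are $0<\mu<L$ and $c\in(0,1/4)$ such that no subharmonic $U$ satisfies all three of $U(\mu)\ge B_\kappa(\mu)$, $U\le B_\kappa+3c$ on $[-L,L]$, and $U\le Q+3c$ on $\mathbb C$.*

*Proof.* (a) Take an admissible $k_1>\kappa$ with function $U_0$, and let $r=\sqrt{\kappa/k_1}<1$. Put
$$U_1(\zeta)=\max\{U_0(r\zeta),\,U_0(r\bar\zeta),\,1/2\}.$$
This function is subharmonic, even in $y$, equal to $B_\kappa$ on $\mathbb R$, and at most $Q-(1-r^2)y^2$. The maximum principle on the strips $0<|y|<1$ gives $U_1\le1+\lambda|y|$ there.

Since $\lambda>2$, we can choose $\eta_0>0$ with $1+\lambda\eta_0<\lambda/2\le Q$. Let $U_2$ be the Poisson modification of $U_1$ on the two strips $0<|y|<\eta_0$. It is subharmonic and is still at most $1+\lambda|y|$ on these strips. Hence $U_2\le Q-2\epsilon(1+y^2)$ on $\mathbb C$ for some $\epsilon>0$.

On the upper strip, $U_2-P_\kappa$ is bounded and harmonic, and it vanishes on the axis. By reflection, it has bounded first and second derivatives for $0\le y\le\eta_0/2$. Together with (A.7), this makes $\partial_yU_2$ bounded and uniformly continuous there. The sub-mean inequality at real points gives $\partial_yU_2(x+i0)\ge0$. Thus $U_2\ge B_\kappa-\epsilon|y|$ on a thin enough strip, and $U=U_2+2\epsilon|y|$ has the required properties.

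(b) Suppose the claim fails. Let $\mu_j$ list every positive rational infinitely often, and let $U_j$ satisfy the three conditions with $\mu=\mu_j$, $L=\mu_j+j$, and $c=1/(5j)$. Replace $U_j(\zeta)$ by $\max\{U_j(\zeta),U_j(-\zeta)\}$.

The sequence is locally bounded above, so the upper semicontinuous regularization $U$ of $\limsup U_j$ is subharmonic (Ransford, 1995, Section 3.4). It satisfies $U\le Q$. Also $U\ge B_\kappa$ on a dense subset of $\mathbb R$, and hence on $\mathbb R$ by upper semicontinuity.

Fix $x\in\mathbb R$. On each half of the unit disc around $x$, let $V$ be the bounded harmonic function with boundary values $B_\kappa$ on the diameter and $Q$ on the arc. For large $j$, $U_j\le V+1/j$ on the disc. Since $V$ is continuous at $x$, $U(x)\le B_\kappa(x)$. So $\kappa$ is admissible, which contradicts $\kappa>k^*$. ∎

**Lemma B4.** *In every economy, $\mathrm H(\widehat G*\phi_{1+h},G*\phi_{1+h})\le N^{-1/2+o(1)}$ with probability tending to one, and $\widehat S_\infty^2-S_\infty^2=o_{\mathrm P}(1)$.*

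*Proof.* Let $V_i=T^{-1}\sum_t(\varepsilon_{i,t}-\bar\varepsilon_i)^2$, which is independent of $z_i$. Put $e_i=V_i^{-1/2}-1$ and $t_i=z_i(1+e_i)$. The event
$$E_i=\{|z_i|\le2A,\ |e_i|\le A/\sqrt T\}$$
fails with probability $O(e^{-A^2/C})$. So all the $E_i$ hold with probability tending to one.

Second moments give $\|\sum_j\beta_j\sigma_jz_j\|=O_{\mathrm P}(A\sqrt N)$ and $T^{-1}\sum_t\|\beta^\intercal u_t\|^2=O_{\mathrm P}(N)$, where $\beta_j$ is row $j$ of $\beta$. By Assumption 1(a), uniformly in $i$,
$$\sqrt T\widehat\alpha_i-\sigma_iz_i=O_{\mathrm P}(AN^{-1/2}),\qquad\widehat\sigma_i-\sigma_i\sqrt{V_i}=O_{\mathrm P}(N^{-1/2}).$$
Hence $\max_i|\widehat z_i-t_i|=O_{\mathrm P}(AN^{-1/2})$.

Let $\widetilde p(z)=N^{-1}\sum_i\phi_h(z-t_i)1_{E_i}$ and $\bar p=\mathrm E\widetilde p$. We make three comparisons on $|z|\le2A$.

First, $\log\phi_h$ has Lipschitz constant $O(A/h)$ on the relevant range. So $\widehat p/\widetilde p=1+O_{\mathrm P}(N^{-1/2+o(1)})$ uniformly.

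Second, $\mathrm{Var}\,\widetilde p\le\bar p/(N\sqrt h)$. So $\mathrm E\int(\sqrt{\widetilde p}-\sqrt{\bar p})^2\le4A/(N\sqrt h)$.

Third, on $E_i$,
$$\phi_h(z-t_i)=\phi_h(z-z_i)\big[1+h^{-1}(z-z_i)z_ie_i+O(N^{o(1)}/T)\big],$$
and $\mathrm E[e_i1_{\{|e_i|\le A/\sqrt T\}}]=O(1/T)$. So $\bar p$ equals $\mathrm E[\phi_h(z-z_i)1_{\{|z_i|\le2A\}}]$ up to a factor $1+O(N^{o(1)}/T)$. The latter function is within $e^{-A^2/2}$ of $G*\phi_{1+h}$ in $L^1$.

Since $T\ge\sqrt N$ for large $N$, these comparisons show that the objective in Step S3 is at most $N^{-1+o(1)}$ at the true $G$, with probability tending to one. The same bound then holds at $\widehat G$. Both mixtures have mass at most $e^{-A^2/4}$ outside $[-2A,2A]$, so the triangle inequality proves the first claim.

Finally, $\mathrm Et_i^2=(1+\mathrm E\theta_i^2)T/(T-3)$, $\mathrm{Var}(t_i^2)=O(A^4)$, and $\sum_i|\widehat z_i^2-t_i^2|=O_{\mathrm P}(A^2\sqrt N)$. Therefore
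$$\widehat S_\infty^2-S_\infty^2=O_{\mathrm P}\big(A^2\sqrt N/T+A^2N/T^2\big)=o_{\mathrm P}(1).\qquad∎$$
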